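# Distributed Banach–Picard Iteration on Grids with Random Data: Sharp Step-Size Thresholds for Distributed EM and PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrade, Figueiredo, and Xavier analysed distributed *expectation-maximization* (EM) and *principal component analysis* (PCA) as instances of the *distributed Banach–Picard iteration* (DBPI), and proved local linear convergence for sufficiently small step sizes. We determine how small the step must be, up to constant factors, for $N$ agents with i.i.d. data on a periodic grid of fixed dimension $D\ge2$. All results hold with probability tending to one. For their EM algorithm, with non-singular Fisher information, the stability threshold has order $(\log N)^{-2}$, and every fixed step size is eventually unstable. For PCA with separated leading eigenvalues and one sample per agent, the order is $(\log N)^{-1}$ for Gaussian samples. It is $(\log N)^{-4/(3D+1)}$ for bounded samples whose support contains a non-leading eigenvector of their second-moment matrix. This last exponent, $4/7$ in the plane, comes from Fourier restriction theory: instability is produced by a rare, thin tube of agents that traps and amplifies a wave.

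**Index Terms:** Distributed computation, Banach–Picard iteration, step size, lower bounds, distributed EM, distributed PCA, Fourier restriction.

## I. Introduction

An agent running a distributed algorithm has to choose a step size, preferably without knowing how large the network is. The DBPI [2] finds an attracting fixed point of an average of local maps, provided that its step size $\alpha$ is small enough. In [1], the attractor condition is verified for Sanger's PCA map, whose distributed version is the algorithm ADSA of [3], and for an EM map for the faulty-sensor model of [4]. In the second case, the condition holds with probability tending to one as the network grows.

Those results do not quantify the admissible steps. Since the data are i.i.d. in the sensor model and the centralized map has a limit, one might hope for a step size that works for all large $N$. We show that on grids there is none, and we find the exact order of the loss.

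### A. Problem Statement: The Stability Threshold

The agents are the $N=n^D$ nodes of the nearest-neighbour grid $\mathbb T=(\mathbb Z/n\mathbb Z)^D$, with $D\ge2$ fixed. Agent $x$ holds a smooth map $H_x$ on an open subset of $\mathbb R^q$, determined by its data. The agents seek a fixed point $z^\star$ of $N^{-1}\sum_xH_x$.

We call the DBPI *stable* if its Jacobian at the corresponding equilibrium has spectral radius below one, which implies local linear convergence. We call it *unstable* if that radius exceeds one. Our object is the random threshold
$$\alpha_N^\star=\sup\{a\ge0:\ \text{the DBPI is stable for every }\alpha\in(0,a)\}.$$

### B. Contributions and Related Work

Theorem 1 bounds $\alpha_N^\star$ for general i.i.d. local Jacobians. Theorems 2 and 3 specialize it to the algorithms of [1], with matching upper and lower bounds. In the table, PCA has separated leading eigenvalues and one sample per agent.

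| Algorithm and data | Order of $\alpha_N^\star$ |
|---|---|
| PCA, bounded data whose support contains a non-leading eigenvector | $(\log N)^{-4/(3D+1)}$ |
| PCA, Gaussian data | $(\log N)^{-1}$ |
| EM, under the model and assumption of [1] | $(\log N)^{-2}$ |

For gradient maps, the DBPI is EXTRA [5]. When every local cost is convex, step sizes independent of $N$ are available [5], [6]. The local maps in [1], however, can be expanding. Analyses that allow non-convex local costs, such as [7], [8], use steps that shrink polynomially with the spectral gap, which is of order $N^{-2/D}$ here. For local stability with i.i.d. data, we replace such powers of $N$ by powers of $\log N$ and prove that these are optimal. We know of no earlier result identifying these thresholds. The heavy tails of decentralized SGD studied in [9] come from resampling in time, whereas our data are drawn once.

The first exponent has a simple explanation. The linearized DBPI is a wave equation in which each agent either damps or amplifies. Gossip suppresses wavelengths much shorter than $\alpha^{-1/2}$. A wave must travel a distance $\alpha^{-1}$ to be amplified appreciably, and over that distance diffraction spreads it to a width $\alpha^{-3/4}$. An amplifier therefore needs about $\alpha^{-(3D+1)/4}$ atypical agents. A random network contains atypical regions of volume up to about $\log N$.

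Several ideas in the proofs have precedents.

- The role of rare regions goes back to Lifshitz [10].
- Appendix B adapts Tomas's restriction argument [11]. Frank [12] used related estimates to bound eigenvalues of non-self-adjoint Schrödinger operators.
- Bögli and Cuenin [13] showed that Frank's range is sharp, using complex potentials on Knapp tubes. This is the closest precedent for our construction. Cuenin and Merz [14] treated random decaying potentials.
- Our coefficients must be real and realizable by data, so we combine the tube with a periodic reflector, as in the distributed feedback laser of Kogelnik and Shank [15].
- The passage from approximate to true eigenvalues is in the spirit of [16]. Real unstable eigenvalues of waves with indefinite damping are studied in [17].

### C. Organization of the Paper

Section II linearizes the DBPI. Section III states and proves the general theorem. Sections IV and V treat PCA and EM. Three technical lemmas are proved in the appendices.

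### D. Notation

Throughout,
$$\ell=\log N,\qquad \beta=\frac4{3D+1}.$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The positive constants $c,C$ may change from line to line, and never depend on $N$ or $\alpha$. Distances and vector norms are Euclidean, matrix norms are operator norms, and $\rho$ is the spectral radius.

A *field* $V=(V_x)_{x\in\mathbb T}$ of $q\times q$ matrices is identified with a block-diagonal operator. Multiplication by the indicator of $E$ is denoted by $1_E$. Fourier frequencies $\xi$ on $\mathbb T$ are represented in $(-\pi,\pi]^D$.

## II. Review and Linearization of the DBPI

Let $W$ be the Metropolis matrix and $L=(I-W)/2$. The Fourier symbol of $L$ is
$$\Lambda(\xi)=4\kappa\sum_{j=1}^D\sin^2(\xi_j/2)\in[0,1],\qquad \kappa=\frac1{4D+2}.$$
The proofs apply equally to any fixed $\kappa\in(0,1/(4D)]$. With $R(z)_x=H_x(z_x)-z_x$, Algorithm 1 of [1] is equivalent to
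$$z^{k+1}=Wz^k+\alpha R(z^k)-v^k,\qquad v^{k+1}=v^k+Lz^k,\qquad v^0=0.$$
Its state space is $\{(z,v):\sum_xv_x=0\}$. At the equilibrium $z=\mathbf 1\otimes z^\star$, $v=\alpha R(z)$, its Jacobian is the restriction to that space of
$$M=\begin{bmatrix}I-2L+\alpha A&-I\\ L&I\end{bmatrix},\qquad A_x=\mathbf J_{H_x}(z^\star)-I. \tag{1}$$

For $s\ne0$, put
$$P(s)=s+(2+1/s)L-\alpha A.$$
The equation $(1+s-M)(u,v)=(f,g)$ is equivalent to
$$P(s)u=f-g/s,\qquad v=(g+Lu)/s. \tag{2}$$
Thus $1+s$ is an eigenvalue of $M$ exactly when $P(s)$ is singular, and its eigenvectors then lie in the state space. The number $1$ is an eigenvalue on the state space exactly when $\sum_xA_x$ is singular.

## III. Thresholds for Random Local Maps

### A. Main Result

The fixed point depends on all the data, so the $A_x$ are only approximately independent.

**Assumption 1.** $A_x=\hat A_x+\Xi_x$, where $\max_x\|\Xi_x\|\to0$ in probability, and the $\hat A_x$ are i.i.d. copies of a real matrix $\hat A$ whose law does not depend on $N$. All eigenvalues of $B=\mathbb E\hat A$ have negative real part, and
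$$\mathbb E\exp\big(c\|\hat A\|^{1/\gamma}\big)<\infty\quad\text{for some }c,\gamma>0.$$

The population attractor condition $\rho(I+B)<1$ implies the condition on $B$. A bounded $\hat A$ satisfies the moment condition for every $\gamma>0$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\gamma\ne\beta$, there is $c>0$ such that, w.h.p., the DBPI is stable for all $0<\alpha\le c\,\ell^{-\max(\beta,\gamma)}$.*

*(b) Suppose that $\mathbb P(\rho(\hat A)\ge t)\ge\exp(-C't^{1/\gamma})$ for some $C'$ and all large $t$. There is $C$ such that, w.h.p., the DBPI is unstable for all $\alpha\ge C\ell^{-\gamma}$.*

*(c) Suppose that the closed convex hull of the support of $\hat A$ contains a matrix $A_*$ with*
$$Be=-a_0e,\qquad A_*e=a_1e,\qquad a_0,a_1>0, \tag{3}$$
*for some real unit vector $e$. There is $C$ such that, for every fixed $\epsilon>0$, w.h.p., the DBPI is unstable for all $\alpha\in[C\ell^{-\beta},\ell^{-\epsilon}]$. If the $A_x$ are symmetric, it is w.h.p. unstable for all $\alpha\ge C\ell^{-\beta}$.*

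### B. Roadmap

We first introduce a norm in which a small perturbation of $B$ cannot cause instability. Part (a) follows by bounding the random field in that norm.

For (b) and (c), we exhibit a local configuration with an unstable eigenvalue: one agent in (b), and a tube in (c). Since $M$ is not normal, the rest of the network could in principle remove that eigenvalue. Lemma 5 shows that it does not.

### C. Basic Estimates

For $r\ge0$, let
$$k_r(\xi)=|\xi|^2+\big||\xi|-r\big|,$$
and let $\Psi_r$ be the Fourier multiplier with symbol $(1+k_r/\alpha)^{-1/2}$. For a field $V$, define
$$[V]_\alpha=\sup_{r\ge0}\|\Psi_rV\Psi_r\|.$$
This norm is non-decreasing in $\alpha$ and is at most $\max_x\|V_x\|$. Write $P_V(s)$ for $P(s)$ with $A=B+V$, and set $G_V(s)=\alpha P_V(s)^{-1}$.

**Lemma 1.** *There are $\alpha_0,\varepsilon_0,C_0>0$ such that, for $\alpha\le\alpha_0$, $s\ne0$, and $|1+s|\ge1$:*

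*(a) $G_0(s)$ exists and $\|\Psi_r^{-1}G_0(s)\Psi_r^{-1}\|\le C_0$, where $r=|s|/\sqrt\kappa$ if $|s|\le1/3$, and $r=0$ otherwise.*

*(b) If $\operatorname{Re}s>0$, then $\|G_0(s)\|\le C_0/(1+\operatorname{Re}s/\alpha)$.*

*(c) If $[V]_\alpha\le\varepsilon_0$, then $G_V(s)$ exists, $\|G_V(s)-G_0(s)\|\le C[V]_\alpha$, and the DBPI with $A=B+V$ is stable.*

The proof is in Appendix A. The next lemma, proved in Appendix B, is the source of the exponent $\beta$.

**Lemma 2.** *Let $\alpha\le1$, $n>2/\alpha$, $r\ge0$, and $E\subseteq\mathbb T$.*

*(a) If every ball of radius $1/\alpha$ contains at most $m$ points of $E$, then $\|\Psi_r1_E\|^2\le C\alpha m^\beta$.*

*(b) Given $K,\varepsilon>0$, there is $J$ such that, if $\alpha$ is small enough and $|E|\le K\alpha^{-1/\beta}$, then $\|\Psi_r1_E(I-Q)\|\le\varepsilon$ for some orthogonal projection $Q$ of rank at most $J$, acting only on the node index.*

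Suppose that $\|V_x\|\le\varepsilon+\sum_ja_j1_{E_j}(x)$, where each $E_j$ satisfies the hypothesis of (a) with $m=m_j$. Then the Cauchy–Schwarz inequality gives
$$[V]_\alpha\le\varepsilon+C\alpha\sum_ja_jm_j^\beta. \tag{4}$$

Given an integer $b$, partition $\mathbb T$ into boxes with sides between $b$ and $2b$, called *blocks*. A bar denotes averaging over each block.

**Lemma 3.** *For every field $V$,*
$$[V]_\alpha\le\max_x\|\bar V_x\|+Cb\sqrt\alpha\,\max_x\|V_x\|.$$

*Proof.* Let $u,u'$ be images of unit vectors under $\Psi_r$. The Poincaré inequality on boxes gives $\|u-\bar u\|^2\le Cb^2\langle u,Lu\rangle\le Cb^2\alpha$, and likewise for $u'$. Now use
$$\langle u',Vu\rangle=\langle\bar u',\bar V\bar u\rangle+\langle u'-\bar u',Vu\rangle+\langle\bar u',V(u-\bar u)\rangle.\qquad\blacksquare$$

**Lemma 4.** *Fix $K,c>0$. Mark the cells of a partition of $\mathbb T$ independently, each with probability at most $e^{-h}$, where $h\ge\ell^c$. For large $N$, with probability at least $1-1/N$, every ball of radius $\ell^K$ centered at a node meets at most $4\ell/h$ marked cells.*

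*Proof.* Such a ball meets at most $C\ell^{KD}\le e^{h/2}$ cells. With $j=\lfloor4\ell/h\rfloor+1$, a union bound gives failure probability at most $Ne^{-hj/2}\le1/N$. $\blacksquare$

### D. Proof of Theorem 1(a)

By Lemma 1(c) and monotonicity, it suffices to prove $[A-B]_\alpha\le\varepsilon_0$ at the single value $\alpha=c_1\ell^{-\max(\beta,\gamma)}$, for some $c_1>0$.

Fix $\varepsilon=\varepsilon_0/4$. Take $b=\lceil\ell^\iota\rceil$, where $0<\iota<\beta/4$, and also $2\iota<\gamma-\beta$ if $\gamma>\beta$. Split $V=\hat A-B$ as $V'+V''$, with $V'_x=V_x1_{\{\|V_x\|\le b\}}$. Then $\mathbb EV'_x\to0$. Lemma 3 gives
$$[V'-\bar V']_\alpha\le Cb^2\sqrt\alpha\to0.$$
Also $[\Xi]_\alpha\to0$ in probability. It remains to bound $V''$ and $\bar V'$.

Call a field $F$ *sparse* if, for each level $a=2^j\varepsilon$ with $j\ge0$, the set $\{x:\|F_x\|>a\}$ has at most $C\ell a^{-1/\gamma}$ points in every ball of radius $1/\alpha$. These sets are empty beyond $a=C\ell^\gamma$. Since $\gamma\neq\beta$, (4) yields
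$$[F]_\alpha\le\varepsilon+C\alpha\ell^\beta\sum_{a\le C\ell^\gamma}a^{1-\beta/\gamma}\le\varepsilon+Cc_1. \tag{5}$$

We have $\mathbb P(\|V''_x\|>a)\le\exp(-c\max(a,b)^{1/\gamma})$. Apply Lemma 4 to single nodes, at the $O(\log\ell)$ levels up to the first at which it gives an empty set. It follows that $V''$ is w.h.p. sparse. For $\bar V'$ there are two cases.

*Case 1: $\gamma<\beta$.* For $a\ge\varepsilon$,
$$\mathbb P(\|\bar V'_x\|>a)\le\exp(-cb^Da^{1/\gamma}).$$
Indeed, $1/\gamma>1$, so $\|\bar V'_x\|^{1/\gamma}$ is at most the block average of $\|V\|^{1/\gamma}$. The exponential Markov inequality then gives the bound for $a$ above a constant. For the remaining $a$, it follows from Bernstein's inequality for sub-exponential variables. Lemma 4, applied to blocks, shows that $\bar V'$ is w.h.p. sparse.

*Case 2: $\gamma>\beta$.* The entries of $V'$ are bounded by $b$ and have bounded variance. Bernstein's inequality gives $\mathbb P(\|\bar V'_x\|>\varepsilon)\le\exp(-cb^{D-1})$. By Lemma 4, w.h.p. this event occurs at no more than $C\ell b$ nodes of any ball of radius $1/\alpha$. Hence (4) gives
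$$[\bar V']_\alpha\le\varepsilon+C\alpha b(\ell b)^\beta\le\varepsilon+Cc_1.$$

In both cases, $[A-B]_\alpha\le2\varepsilon+Cc_1+o(1)$ w.h.p., with $C$ independent of $c_1$. A small $c_1$ completes the proof. $\blacksquare$

### E. Proof of Theorem 1(b)

The next lemma is proved in Appendix C. Its operators act on functions $\mathbb T\to\mathbb C^{2q}$.

**Lemma 5.** *Fix $K\ge1$, and let $N$ be large. Let $M_0$ couple only equal or adjacent nodes, and let $Z$ be block diagonal and supported on $E$. Suppose that, for some $R\ge1$:*

1. *$\|M_0\|,\|Z\|\le R\ell^K$, and $\|(\zeta-M_0)^{-1}\|\le\ell^K/R$ for all $|\zeta|\ge R$.*
2. *Every ball of radius $\ell^{9K+3}$ contains at most $\ell^K$ points of $E$.*
3. *Some $E_1\subseteq E$, with at most $\ell^K$ points, is at distance at least $\ell^{7K+3}$ from $E\setminus E_1$, and $\rho(M_0+Z1_{E_1})\ge R(1+\ell^{-K})$.*

*Then $\rho(M_0+Z)>R$.*

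By Assumption 1, w.h.p. $\max_x\|\hat A_x\|\le C_1\ell^\gamma$ and $\max_x\|\Xi_x\|\le1$. Choose $c_1>0$ with $\mathbb P(\rho(\hat A)\ge c_1\ell^\gamma)\ge N^{-1/2}$ for large $N$. For a small constant $\varepsilon\le c_1/16$, let
$$E=\{x:\|\hat A_x\|>\varepsilon\ell^\gamma\}.$$
Each node belongs to $E$ with probability at most $N^{-c}$. Lemma 4 therefore gives condition 2 with $K=1$.

Take $N^{5/6}$ disjoint balls of radius $\ell^{10}$. Independently, each has probability at least $N^{-1/2}/2$ that its center $x_0$ satisfies $\rho(\hat A_{x_0})\ge c_1\ell^\gamma$ and is its only point in $E$. So w.h.p. such a center exists. Put $E_1=\{x_0\}$.

Let $Z$ be the contribution of $\alpha\hat A1_E$ to (1), and let $M_0=M-Z$. If $\alpha\ell^\gamma\ge4/\varepsilon$, then
$$\|M_0\|\le2+\alpha(\varepsilon\ell^\gamma+1)\le2\varepsilon\alpha\ell^\gamma.$$
Condition 1 follows with $R=4\varepsilon\alpha\ell^\gamma$.

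The operator $Z1_{E_1}/(\alpha\ell^\gamma)$ is the direct sum of zero and a $q\times q$ matrix with norm at most $C_1$ and spectral radius at least $c_1$. Some circle about the origin, with radius in $[c_1/2,c_1]$, stays at distance at least $c_1/(8q)$ from its spectrum. By Cramer's rule, the resolvent on this circle is bounded by a constant $C_2$ independent of $\varepsilon$.

If $2\varepsilon C_2<1$, adding $M_0/(\alpha\ell^\gamma)$ does not change the number of eigenvalues outside the circle. Thus $\rho(M_0+Z1_{E_1})\ge c_1\alpha\ell^\gamma/2\ge2R$, and Lemma 5 gives instability. None of the events used depends on $\alpha$. $\blacksquare$

### F. An Amplifying Tube

Assume (3), and let $S=A_*-B$. We construct a profile $t(x)\in[0,1]$, with small support, for which the field $B+tS$ is unstable. We begin with a continuum problem in the variables $(X,Y)\in\mathbb R\times\mathbb R^{D-1}$.

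Fix $\vartheta\in(0,1/4)$ so small that $2\vartheta C_0\|S\|\le1/8$ and
$$a_{\rm in}:=-a_0+(1-\vartheta)(a_0+a_1)>0.$$
Put
$$a_{\rm out}=-a_0+\vartheta(a_0+a_1),\qquad c_*=\tfrac12\vartheta(a_0+a_1),\qquad X_0=\frac{\pi}{2c_*},$$
and let $\mathcal S$ be the slab $\{0\le X\le X_0\}$. Given $R_1>0$, let $a(X,Y)$ equal $a_{\rm in}$ on $\mathcal S\cap\{|Y|\le R_1\}$, $a_{\rm out}$ on the rest of $\mathcal S$, and $-a_0$ outside $\mathcal S$.

**Lemma 6.** *There are $R_1>0$ and $\nu\in\mathbb C$, with $\operatorname{Re}\nu>0$, such that the residuals*
$$d_\pm=(\nu\pm\partial_X+i\Delta_Y-a)f_\pm-c_*1_{\mathcal S}f_\mp \tag{6}$$
*can be made arbitrarily small in $L^2$ by functions $f_\pm\in C_c^\infty(\mathbb R^D)$ with $\|f_+\|_2^2+\|f_-\|_2^2=1$.*

*Proof.* We first solve the transverse equation $(\nu+i\Delta_Y-a)\phi=0$ in the slab. Set
$$\mu=\frac{D-3}2,\qquad \nu=a_{\rm in}+\frac{ik^2}{R_1^2},\qquad \chi^2=iR_1^2(a_{\rm in}-a_{\rm out})-k^2,\quad\operatorname{Re}\chi>0.$$
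In terms of the Bessel functions $J_\mu,K_\mu$, the regular interior solution is $|Y|^{-\mu}J_\mu(k|Y|/R_1)$. The decaying exterior solution is $|Y|^{-\mu}K_\mu(\chi|Y|/R_1)$. Multiples of them match in value and derivative when
$$J_\mu(k)=kJ_{\mu+1}(k)\frac{K_\mu(\chi)}{\chi K_{\mu+1}(\chi)}.$$

Let $k$ range over a small disc about the first positive zero of $J_\mu$. As $R_1\to\infty$, we have $|\chi|\to\infty$ and $\arg\chi\to\pi/4$, so the right side tends uniformly to zero. Rouché's theorem gives a solution $k$ for large $R_1$, and $\operatorname{Re}\nu\to a_{\rm in}>0$. This produces a non-zero $\phi\in H^2(\mathbb R^{D-1})$.

Write $\mathcal D=\nu+a_0+i\Delta_Y$, and define
$$(f_+,f_-)=\begin{cases}(0,\ e^{X\mathcal D}\phi),&X<0,\\ (\sin(c_*X)\phi,\ \cos(c_*X)\phi),&0\le X\le X_0,\\ (e^{-(X-X_0)\mathcal D}\phi,\ 0),&X>X_0.\end{cases}$$
These functions are continuous in $X$ with values in $H^2$. They decay exponentially, because $e^{iX\Delta_Y}$ is unitary on $H^2$. They satisfy (6) with $d_\pm=0$. Since $f_\pm$, $\partial_Xf_\pm$, and $\Delta_Yf_\pm$ lie in $L^2$, mollification, a cutoff, and normalization finish the proof. $\blacksquare$

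**Lemma 7.** *There are $\varepsilon_1,c_2,C>0$ with the following property. For every sufficiently small $\alpha$, there is $t:\mathbb Z^D\to[0,1]$, supported on at most $C\alpha^{-1/\beta}$ points within distance $C/\alpha$ of the origin, such that*
$$A=B+tS+V,\quad [V]_\alpha\le\varepsilon_1,\quad n\ge4C/\alpha\quad\Longrightarrow\quad\rho(M)\ge1+c_2\alpha.$$

*Proof.* Set
$$\omega=\tfrac12\sqrt{\alpha\operatorname{Re}\nu},\qquad r_0=\frac\omega{\sqrt\kappa},\qquad \lambda_0=\nu-\frac{2\omega^2}\alpha,\qquad s(\lambda)=i\omega+\frac{\alpha\lambda}2.$$
The number $\lambda_0$ does not depend on $\alpha$ and has positive real part. To a node $x=(x_1,x')$, associate
$$X=\frac{\alpha x_1}{2\sqrt\kappa},\qquad Y=x'\sqrt{\omega\alpha/\kappa}.$$
For a constant $R_2\ge R_1$, chosen in Step 2, let $t=t_1+t_2$, where
$$t_1=(1-2\vartheta)1_{\mathcal S}1_{\{|Y|\le R_1\}},\qquad t_2=\vartheta\big(1+\cos(2r_0x_1)\big)1_{\mathcal S}1_{\{|Y|\le R_2\}}.$$
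The support has length $O(\alpha^{-1})$ and width $O(\alpha^{-3/4})$, so it has the stated size.

Fix $\lambda_1>0$ with $C_0\|S\|/(1+\lambda_1/2)\le1/8$. Fix an open disc $\Omega$ containing $\lambda_0$ and $\lambda_1$, with closure in the open right half-plane. For $\varepsilon_1\le\varepsilon_0$, the operator
$$T(\lambda)=G_V(s(\lambda))\,tS$$
is analytic on $\Omega$. If $I-T(\lambda)$ is singular for some $\lambda\in\Omega$, then $1+s(\lambda)$ is an eigenvalue of $M$, and the lemma follows. Suppose instead that it is invertible throughout $\Omega$.

*Step 1: the inverse is uniformly bounded.* On $\Omega$, we have $|s(\lambda)|/\sqrt\kappa=r_0+O(\alpha)$. Lemma 1(a) therefore bounds $G_0(s(\lambda))\Psi_{r_0}^{-1}$ uniformly. By Lemma 2(b), there is a projection $Q$ of rank at most $J$ such that
$$\|G_0t_1S(I-Q)\|\le1/8\quad\text{on }\Omega.$$
Here $J$ is independent of $\alpha$, $n$, $V$, and $R_2$. Also $\|G_0t_2S\|\le1/8$, and $\|(G_V-G_0)tS\|\le1/4$ for small $\varepsilon_1$.

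Hence $T=T_1+G_0t_1SQ$ with $\|T_1\|\le1/2$, and
$$I-T=(I-T_1)(I-T_2),\qquad T_2=(I-T_1)^{-1}G_0t_1SQ.$$
The operator $T_2$ is uniformly bounded, has rank at most $J$, and satisfies $\|T_2(\lambda_1)\|\le1/4$. So $F=\det(I-T_2)$ is analytic and non-vanishing on $\Omega$, with $|F|\le C$ and $|F(\lambda_1)|\ge(3/4)^J$. Harnack's inequality for $\log(C/|F|)$ gives $|F(\lambda_0)|\ge c$.

The operator $I-T_2(\lambda_0)$ is the identity on the orthogonal complement of a reducing subspace of dimension at most $2J$. Cramer's rule on that subspace yields
$$\|(I-T(\lambda_0))^{-1}\|\le C_3, \tag{7}$$
with $C_3$ independent of $\alpha$, $n$, $V$, and $R_2$.

*Step 2: an approximate null vector.* Choose $f_\pm$ from Lemma 6 with $\|d_\pm\|_2\le\varepsilon$. Then choose $R_2$ so that their supports lie in $\{|Y|\le R_2\}$. Define
$$u_x=\big(e^{-ir_0x_1}f_+(X,Y)+e^{ir_0x_1}f_-(X,Y)\big)e.$$
Normalize lattice sums by the volume of one cell in the variables $(X,Y)$. Then $\|u\|\to1$ as $\alpha\to0$: the diagonal terms are Riemann sums, and summation by parts bounds the cross term by $O(\alpha/r_0)$.

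Let $s=s(\lambda_0)$. For fixed $f\in C_c^\infty$, Taylor expansion gives
$$L(e^{\mp ir_0x_1}f)=e^{\mp ir_0x_1}\big(\omega^2f\pm i\omega\alpha\,\partial_Xf-\omega\alpha\,\Delta_Yf\big)+O(\alpha^2),$$
$$\frac1s=-\frac i\omega+\frac{\alpha\lambda_0}{2\omega^2}+O(\sqrt\alpha).$$
In $s+(2+1/s)L$, the terms of order $\omega$ cancel, leaving
$$\alpha^{-1}\big(s+(2+1/s)L\big)(e^{\mp ir_0x_1}f)=e^{\mp ir_0x_1}(\nu\pm\partial_X+i\Delta_Y)f+O(\sqrt\alpha).$$
On the support of $u$, we have $(B+tS)e=(a+2c_*1_{\mathcal S}\cos(2r_0x_1))e$. Therefore
$$(\alpha^{-1}P_0(s)-tS)u=\sum_\pm\big(e^{\mp ir_0x_1}d_\pm-c_*e^{\mp3ir_0x_1}1_{\mathcal S}f_\pm\big)e+O(\sqrt\alpha). \tag{8}$$

The third harmonics become negligible after applying $G_0(s)$. Indeed, for $g\in C_c^\infty$ and $w=e^{\mp3ir_0x_1}g\,e$, the same expansion gives $P_0(s)w=-8i\omega w+O(\alpha)$. Consequently, $\|G_0(s)w\|=O(\alpha/\omega)\to0$. The convergence extends to $g=1_{\mathcal S}f_\pm$ by smooth approximation, since $\|G_0\|\le C_0$ and all the functions involved are Riemann integrable.

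Applying $G_0(s)$ to (8) and using Lemma 1(c), we obtain
$$\|(I-T(\lambda_0))u\|\le2C_0\varepsilon+C\varepsilon_1+o(1).$$
This contradicts (7) once $\varepsilon$ and $\varepsilon_1$, and then $\alpha$, are small enough. $\blacksquare$

### G. Proof of Theorem 1(c)

*Step 1: a change of measure.* Let $\mathcal K$ be the closed convex hull of the support of $\hat A$. The matrices $\mathbb E[\varphi(\hat A)\hat A]$, with $\varphi$ a bounded probability density, form a dense convex subset of $\mathcal K$. They therefore include its relative interior.

The mean $B$ lies in that relative interior, because any supporting hyperplane through $B$ contains the whole support. Moving $A_*$ slightly toward $B$ preserves (3), with a smaller $a_1$. We may thus assume
$$A_*=\mathbb E[\varphi(\hat A)\hat A],\qquad 0\le\varphi\le\varphi_0,\qquad\varphi_0\ge2.$$

*Step 2: every small profile occurs.* Let $K=4+\gamma$ and $b=\lceil\ell^\iota\rceil$, with $\iota=\min\{\epsilon/8,1/(2D)\}$. Call a block *good* for a field $F$ if $\|F_x\|\le b$ and $\|\bar F_x\|\le b^{-1/4}$ on it. Suppose that the $F_x$ are independent and centered, with $\mathbb E\exp(c\|F_x\|^{1/\gamma})\le C$. Truncation at $b$ and Bernstein's inequality show that a block is bad with probability at most
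$$Cb^De^{-cb^{1/\gamma}}+Ce^{-cb^{D-5/4}}\le\exp(-\ell^{c}). \tag{9}$$

A *pattern* is a function $t$ with values in $\{0,1/b,\dots,1\}$, supported on at most $\ell/(2\log\varphi_0)$ points within distance $\ell$ of the origin. There are at most $\exp(C\ell\log\ell)$ patterns. Say that $t$ *occurs at* $x_0$ if every block meeting the ball of radius $2\ell^{7K+3}$ about $x_0$ is good for
$$F_x=\hat A_x-B-t(x-x_0)S.$$

Give $\hat A_x$ the density $1-t(x-x_0)+t(x-x_0)\varphi$ relative to its original law. Then $F$ is centered, and by (9) the pattern occurs at $x_0$ with probability at least $1/2$. The joint density is at most $\varphi_0^{|\operatorname{supp}t|}\le N^{1/2}$. Under the original law, the probability is therefore at least $N^{-1/2}/2$.

There are $N^{5/6}$ locations at which these events are independent. A union bound shows that every pattern occurs somewhere, except with probability at most $\exp(C\ell\log\ell-N^{1/3}/2)$.

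By (9) and Lemma 4, w.h.p. every ball of radius $\ell^{9K+3}$ also meets at most $4\ell$ blocks that are bad for $\hat A-B$. Moreover, w.h.p. $\max_x\|\hat A_x\|\le C\ell^\gamma$ and $\max_x\|\Xi_x\|=o(1)$. We work on the intersection of these events, none of which depends on $\alpha$.

*Step 3: decoupling.* Let $\alpha\in[C\ell^{-\beta},\ell^{-\epsilon}]$, with $C$ large and independent of $\epsilon$. The profile $t$ of Lemma 7, rounded down to multiples of $1/b$, is then a pattern. Translate coordinates so that it occurs at the origin.

Let $E_1$ be the union of the blocks that meet the support of this pattern. Let $E$ be the union of $E_1$ and all blocks that are bad for $\hat A-B$. Since $b^D=O(\ell^{1/2})$, the size requirements of Lemma 5 hold. The definition of occurrence gives the required separation of $E_1$ from $E\setminus E_1$.

Let $Z$ be the contribution of $\alpha(\hat A-B)1_E$ to (1), and let $M_0=M-Z$. Then $M_0$ corresponds to a field $B+V_0$, and $M_0+Z1_{E_1}$ to a field $B+tS+V_1$. Apart from $\Xi$ and the rounding error, every block is good for $V_0$ and for $V_1$. Lemma 3 gives
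$$[V_0]_\alpha,\ [V_1]_\alpha\le b^{-1/4}+Cb^2\ell^{-\epsilon/2}+\|S\|/b+o(1)\to0.$$

Thus $\rho(M_0+Z1_{E_1})\ge1+c_2\alpha$, by Lemma 7. Take $R=1+c_2\alpha/2$. Lemma 1(c) and (2) give $\|(\zeta-M_0)^{-1}\|\le C\alpha^{-3}$ for $|\zeta|\ge R$. Since $\alpha\ge1/\ell$, all hypotheses of Lemma 5 hold, and the DBPI is unstable.

*Step 4: symmetric Jacobians.* Fix $\epsilon<1/D$. It remains to treat $\alpha\ge\ell^{-\epsilon}$. By (3), $\mathbb P(e^T\hat Ae\ge a_1/2)>0$. For small $c$, w.h.p. this inequality holds throughout some cube of side $j=\lfloor c\ell^{1/D}\rfloor$, since each such cube has probability at least $N^{-1/2}$.

Let $u$ be $e$ times the normalized first Dirichlet eigenfunction of that cube, extended by zero. Then $\langle u,Lu\rangle\le C/j^2$, so
$$\langle u,P(1/j)u\rangle\le C/j-\alpha a_1/4<0.$$
For $s>0$, the matrix $P(s)$ is real symmetric, and it is positive definite for large $s$. It is therefore singular at some $s>0$. $\blacksquare$

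## IV. Distributed PCA

### A. Algorithm and Main Result

Agent $x$ holds one sample $y_x\in\mathbb R^d$. The samples are i.i.d., and $\Sigma=\mathbb E[yy^T]$ has eigenvalues
$$\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_d>0,\qquad m<d.$$
For fixed $\eta>0$, the local maps of [1, Sec. III] are
$$H_x(X)=X+\eta\big(y_xy_x^TX-X\,\mathcal U(X^Ty_xy_x^TX)\big),\qquad X\in\mathbb R^{d\times m},$$
where $\mathcal U$ keeps the upper triangular part. The fixed point $X_N$ consists of the ordered leading $m$ unit eigenvectors of $N^{-1}\sum_xy_xy_x^T$.

**Theorem 2.** *(a) Suppose that $y$ is bounded and that its support contains a non-zero eigenvector of $\Sigma$ for some $\lambda_j$ with $j>m$. Then, w.h.p.,*
$$c(\log N)^{-4/(3D+1)}\le\alpha_N^\star\le C(\log N)^{-4/(3D+1)}.$$
*The first inequality does not need the support condition.*

*(b) If $y\sim\mathcal N(0,\Sigma)$, then, w.h.p., $c/\log N\le\alpha_N^\star\le C/\log N$.*

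*Remark 1.* The support condition holds whenever the support contains a neighbourhood of the origin, or the boundary of an ellipsoid centered there.

### B. Proof of Theorem 2

Let $X_\infty$ contain the leading $m$ unit eigenvectors of $\Sigma$. Changing the signs of columns conjugates the Jacobians, so we may align the signs of $X_N$ and $X_\infty$. The central limit theorem and simplicity of the leading eigenvalues give $X_N-X_\infty=O_P(N^{-1/2})$.

For a symmetric matrix $F$, define the linear map
$$\mathcal A(F)Z=\eta\big[FZ-Z\,\mathcal U(X_\infty^TFX_\infty)-X_\infty\,\mathcal U(Z^TFX_\infty+X_\infty^TFZ)\big].$$
Put $\hat A_x=\mathcal A(y_xy_x^T)=\mathbf J_{H_x}(X_\infty)-I$. Then $\|\Xi_x\|\le C|y_x|^2\|X_N-X_\infty\|$, whose maximum tends to zero in probability in both cases. The eigenvalues of $B=\mathcal A(\Sigma)$ are real and negative [1, Lemmas 2 and 3]. Assumption 1 thus holds with any $\gamma<\beta$ in (a), and with $\gamma=1$ in (b).

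Let $u$ be a unit eigenvector for $\lambda_j$, with $j>m$. Let $Z$ have first column $u$ and all other columns zero. Direct substitution gives
$$\mathcal A(\Sigma)Z=-\eta(\lambda_1-\lambda_j)Z,\qquad\mathcal A(uu^T)Z=\eta Z.$$
In (a), this verifies (3), so Theorem 1(a) and (c) apply.

In (b), continuity and homogeneity give $\rho(\mathcal A(yy^T))\ge\eta|y|^2/2$ on an open cone about $u$. Hence $\mathbb P(\rho(\hat A)\ge t)\ge e^{-Ct}$ for large $t$, and Theorem 1(a) and (b) apply. $\blacksquare$

## V. Parameter Estimation with Faulty Sensors

### A. Algorithm and Main Result

In [1, Sec. IV], the agents observe i.i.d. pairs $(y_x,h_x)$ with $h_x\sim\mathcal N(0,I_d)$. The reading $y_x$ is Gaussian noise of variance $(\sigma^\star)^2$, to which $h_x^T\mu^\star$ is added independently with probability $p^\star\in(0,1)$. For $\theta=(\mu,p,\sigma^2)$, the responsibility $r_x$ is given by
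$$\log\frac{r_x}{1-r_x}=\log\frac p{1-p}+\frac{y_x^2-(y_x-h_x^T\mu)^2}{2\sigma^2}. \tag{10}$$
The local maps are $H_x=\mathcal G_x\circ g_1$, where
$$\mathcal G_x(\theta)=\big(r_xh_xh_x^T,\ r_xy_xh_x,\ r_x,\ r_x(y_x-h_x^T\mu)^2+(1-r_x)y_x^2\big),$$
$$g_1(\Gamma,\psi,p,\sigma^2)=(\Gamma^{-1}\psi,p,\sigma^2).$$

Assume, as in [1], that the Fisher information at the true parameter $\theta^\star$ is non-singular. By [1, Lemma 4], the population map $\mathcal T=g_1\circ\mathbb E\mathcal G_x$ fixes $\theta^\star$ and has $\rho(\mathbf J_{\mathcal T}(\theta^\star))<1$. By [1, Theorem 3], its sample version w.h.p. has an attractor $\theta_N$ in a small ball about $\theta^\star$. The corresponding fixed point for the DBPI is $z^\star=N^{-1}\sum_x\mathcal G_x(\theta_N)$.

**Theorem 3.** *Under these assumptions, there are $c,C>0$ such that, w.h.p., distributed EM is stable at $z^\star$ for every $0<\alpha\le c/(\log N)^2$, and unstable there for every $\alpha\ge C/(\log N)^2$.*

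*Remark 2.* Fix any $\alpha>0$. The estimate is an attractor of the centralized algorithm with probability tending to one, but an attractor of the distributed algorithm with probability tending to zero.

### B. Proof of Theorem 3

We first verify Assumption 1. On the ball used in [1], and in the norm used there, $\mathcal T$ contracts distances to $\theta^\star$ by a fixed factor. The sample map converges to $\mathcal T$ uniformly on that ball, in probability [1, Theorem 2]. Hence $\theta_N\to\theta^\star$ in probability.

The point $\theta_N$ solves the likelihood equations. The derivatives of the log-likelihood are locally dominated by polynomials in the data [1, App. A], and the Fisher information is non-singular. Under these conditions, a consistent root satisfies $\theta_N-\theta^\star=O_P(N^{-1/2})$ [18, Theorem 5.41]. It follows that $z^\star-z_\infty=O_P(N^{-1/2})$, where $z_\infty=\mathbb E\mathcal G_x(\theta^\star)$. The first component of $z_\infty$ is $p^\star I_d$.

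Set
$$\hat A_x=\mathbf J_{\mathcal G_x}(\theta^\star)\,\mathbf J_{g_1}(z_\infty)-I.$$
The matrix $I+B$ has the same non-zero eigenvalues as $\mathbf J_{\mathcal T}(\theta^\star)$, so $\rho(I+B)<1$. Differentiating (10) gives
$$\|\hat A_x\|\le C(1+y_x^2+|h_x|^2)^2,$$
so the moment condition holds with $\gamma=2$. The second derivatives of $\mathcal G_x$ are also locally bounded by polynomials in the data, and w.h.p. $\max_x(y_x^2+|h_x|^2)\le C\ell$. Hence $\max_x\|\Xi_x\|=O_P(\ell^CN^{-1/2})$.

It remains to check the tail hypothesis of Theorem 1(b). Drop the index $x$ and evaluate everything at $\theta^\star$. The differential of $\Gamma^{-1}\psi$ at $z_\infty$ is $(d\psi-d\Gamma\,\mu)/p$. Cyclicity of the trace and (10) then give
$$\operatorname{tr}(I+\hat A)=r(1-r)\left[\frac{(y-h^T\mu)^2|h|^2}{p\sigma^2}+\frac1{p(1-p)}+\frac{\big(y^2-(y-h^T\mu)^2\big)^2}{2\sigma^4}\right].$$

We have $\mu\ne0$, since otherwise the score for $p$ would vanish. For large $\tau$, consider a sensor whose reading is almost midway between the two hypotheses:
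$$\big|h-\tau\mu/|\mu|\big|\le1,\qquad|y-h^T\mu/2|\le1/\tau.$$
This event has probability at least $e^{-C\tau^2}$. On it, the right side of (10) is bounded, so $r(1-r)\ge c$ and the trace is at least $c\tau^4$. Therefore $\mathbb P(\rho(\hat A)\ge t)\ge e^{-C\sqrt t}$ for large $t$. Theorem 1(a) and (b) complete the proof. $\blacksquare$

## VI. Conclusion

On periodic grids of dimension at least two, and for the data models of Theorems 2 and 3, the local guarantees of [1] cannot be made uniform in the number of agents. They do hold for inverse-polylogarithmic steps, and we have found the optimal exponents. A single outlying agent sets the order of the threshold for EM and for Gaussian PCA. For bounded PCA data, an amplifying tube sets it.

The results concern local stability as $N\to\infty$. They do not identify the leading constants, the basin of attraction, or the fastest step size. For non-symmetric Jacobians, Theorem 1(c) locates the onset of instability, but makes no claim about steps above its stated window.

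## Appendix A: Proof of Lemma 1

Fix $\xi$, and write $p=s+(2+1/s)\Lambda$ and $\sigma=|s|$. We claim that
$$|p|\ge c\,k_r(\xi),\qquad\operatorname{Re}p\ge-C|p|^2. \tag{11}$$

*Case 1: $\sigma\le1/3$.* The condition $|1+s|\ge1$ gives $\operatorname{Re}s\ge-\sigma^2/2$ and $\operatorname{Re}(1/s)\ge-1/2$. Together with $sp=s^2+\Lambda+2s\Lambda$, this yields
$$\operatorname{Re}p\ge\tfrac32\Lambda-\tfrac12\sigma^2,\qquad|\Lambda-\sigma^2|\le\sigma(|p|+2\Lambda).$$
If $|p|\le\Lambda$, then $\sigma^2\le2\Lambda$, and so $\operatorname{Re}p\ge\Lambda/2$. Thus $|p|\ge\Lambda/2$ in every case, and
$$|\sqrt\Lambda-\sigma|\le|\Lambda-\sigma^2|/\sigma\le5|p|.$$
Since $\Lambda\ge c|\xi|^2$ and $\sqrt\Lambda=\sqrt\kappa|\xi|+O(|\xi|^2)$, the first claim follows. If $\operatorname{Re}p<0$, then $\Lambda<\sigma^2/3$, so $2\sigma/3\le5|p|$. This proves the second claim.

*Case 2: $\sigma>1/3$.* With $\zeta=1+s$,
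$$sp=\zeta^2-2(1-\Lambda)\zeta+(1-\Lambda).$$
For $0<\Lambda\le1$, the roots have modulus $\sqrt{1-\Lambda}<1$. For $\Lambda=0$, both equal $1$. Also $|p|\to\infty$ as $|s|\to\infty$. Compactness gives $|p|\ge c$, which implies (11).

The symbol of $G_0$ is $(p/\alpha-B)^{-1}$. If $|p|/\alpha\ge2\|B\|$, its norm is at most $2\alpha/|p|$. Otherwise, (11) gives $\operatorname{Re}(p/\alpha)\ge-C\alpha$, so for small $\alpha$ the number $p/\alpha$ lies in a fixed compact set disjoint from the spectrum of $B$. In both cases,
$$\|(p/\alpha-B)^{-1}\|\le\frac C{1+|p|/\alpha}.$$
With (11), this proves (a). It also proves (b), because $|p|\ge\operatorname{Re}s$ when $\operatorname{Re}s>0$.

For (c), write $G_0=\Psi_rU\Psi_r$ with $\|U\|\le C_0$. If $C_0[V]_\alpha\le1/2$, then
$$G_V=\Psi_r(I-U\Psi_rV\Psi_r)^{-1}U\Psi_r,$$
which gives existence and the stated bound. Finally, $\Psi_0$ fixes constant functions, so $\|N^{-1}\sum_xV_x\|\le[V]_\alpha$. Thus $\sum_xA_x$ is invertible if $\varepsilon_0<1/\|B^{-1}\|$. Stability follows from Section II. $\blacksquare$

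## Appendix B: Proof of Lemma 2

It suffices to treat scalar functions. Let $\Pi_\delta$ be the Fourier projection onto $\{k_r\le\delta\}$. We first show that, for $\alpha\le\delta\le1$ and $\delta^{(D+1)/2}\le\tau\le1$, there are self-adjoint convolution operators with
$$\Pi_\delta\preceq\Phi_1+\Phi_2,\qquad\|\Phi_1\|\le C\tau,\qquad|\Phi_2(x)|\le C\tau^{-\frac{D-1}2}\delta^{1/\beta}1_{\{|x|\le1/\delta\}}. \tag{12}$$

We may assume that $\{k_r\le\delta\}$ is non-empty. Then $r'=\max(r,\delta)\le2\sqrt\delta$, and this set lies within distance $2\delta$ of the sphere of radius $r'$. Let $\varsigma$ be surface measure on that sphere, and put $\check\varsigma(x)=\int e^{ix\cdot\xi}d\varsigma(\xi)$. The standard decay estimate for the sphere [19, Ch. VIII] is
$$|\check\varsigma(x)|\le C(r'/|x|)^{(D-1)/2}. \tag{13}$$

Choose real, even, smooth functions $\psi,\chi$ supported in the unit ball. Require $\hat\psi\ge0$, with $\hat\psi\ge1$ on $\{|\xi|\le3\}$. Require $0\le\chi\le1$, with $\chi=1$ on $\{|x|\le1/2\}$. Define
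$$\Phi(x)=C'\delta\,\psi(\delta x)\check\varsigma(x),\qquad\Phi_1(x)=\Phi(x)\chi(\delta x/\tau),\qquad\Phi_2=\Phi-\Phi_1.$$
These kernels fit in $\mathbb T$, since $n>2/\alpha$. Let $\varsigma_{\rm per}$ be the $2\pi\mathbb Z^D$-periodization of $\varsigma$. By Poisson summation, the symbol of $\Phi$ is
$$C'\delta^{1-D}\int\hat\psi\big((\xi-\xi')/\delta\big)\,d\varsigma_{\rm per}(\xi').$$
It is non-negative. If $k_r(\xi)\le\delta$, the ball of radius $3\delta$ about $\xi$ has $\varsigma$-measure at least $c\delta^{D-1}$. A large constant $C'$ therefore gives $\Pi_\delta\preceq\Phi$.

If $\tau<\delta$, then $\Phi_1$ is supported at the origin, and its norm is at most $C\delta(r')^{D-1}\le C\delta^{(D+1)/2}\le C\tau$. If $\tau\ge\delta$, put $h=\delta/\tau\le1$. The functions $\psi(\tau\,\cdot)\chi$ have uniformly bounded derivatives, so the symbol of $\Phi_1$ is bounded by
$$C\tau h^{1-D}\int\big(1+|\xi-\xi'|/h\big)^{-D-1}d\varsigma_{\rm per}(\xi')\le C\tau.$$
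Here we summed over dyadic annuli, using that a ball of radius $R$ has $\varsigma_{\rm per}$-measure at most $CR^{D-1}(1+R)$.

On the support of $\Phi_2$, we have $|x|\ge\tau/(2\delta)$. By (13),
$$|\Phi_2(x)|\le C\delta\,(\delta^{3/2}/\tau)^{(D-1)/2}=C\tau^{-(D-1)/2}\delta^{(3D+1)/4}.$$
This proves (12).

*Proof of (a).* We may assume $m\ge1$. For $\alpha\le\delta\le m^{-\beta}$, choose $\tau=(m\delta^{1/\beta})^{2/(D+1)}$, which is admissible in (12). The Schur test gives
$$\|1_E\Pi_\delta1_E\|\le C\tau=C(\delta m^\beta)^{\frac{3D+1}{2D+2}}.$$
The exponent exceeds one because $D\ge2$. Summing over $\delta=2^j\alpha$, $j\ge0$, we have $\Psi_r^2\preceq\sum_\delta(2\alpha/\delta)\Pi_\delta$. Hence
$$\|\Psi_r1_E\|^2\le C\sum_{\delta\le m^{-\beta}}\frac\alpha\delta(\delta m^\beta)^{\frac{3D+1}{2D+2}}+\sum_{\delta>m^{-\beta}}\frac{2\alpha}\delta\le C\alpha m^\beta.$$

*Proof of (b).* Fix a small $\tau$ and take $\delta=\alpha/\tau$, which is admissible for small $\alpha$. Then
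$$1_E\Psi_r^21_E\preceq\tau I+1_E\Pi_\delta1_E\preceq C\tau I+1_E\Phi_21_E.$$
The Frobenius norm of the last operator is at most $|E|\sup|\Phi_2|$, which is bounded in terms of $K$ and $\tau$. So only a bounded number of its eigenvalues exceed $\tau$. Let $Q$ project onto their eigenspaces. Then $\|\Psi_r1_E(I-Q)\|^2\le(C+1)\tau\le\varepsilon^2$, for $\tau$ small enough. $\blacksquare$

## Appendix C: Proof of Lemma 5

Dividing the operators by $R$, we may take $R=1$. Join two points of $E\setminus E_1$ when their distance is below $\ell^{7K+3}$, and call the connected components $E_2,E_3,\dots$. Each has at most $\ell^K$ points. Otherwise, a connected subset of $\lfloor\ell^K\rfloor+1$ points would have diameter at most $\ell^{8K+3}$, contrary to condition 2.

For $|w|\le1$, define on functions supported in $E$
$$T(w)=w\,1_E(I-wM_0)^{-1}Z.$$
Then $\|T(w)\|\le\ell^{2K}$, and
$$\det(I-T(w))=\frac{\det(I-w(M_0+Z))}{\det(I-wM_0)}. \tag{14}$$

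Let $T_j$ be the diagonal block of $T$ on $E_j$, and let $F_j=\det(I-T_j)$. Each $F_j$ is analytic near the closed unit disc, with $F_j(0)=1$ and $|F_j|\le e^h$ on that disc, where $h=\ell^{K+1}$. Put $\delta=\ell^{-K}/5$. By condition 3, $F_1$ has a zero in $|w|<1-2\delta$.

*A circle on which all blocks are invertible.* Jensen's formula gives $\sum_i(1-|w_i|)\le h$ for the zeros $w_i$ of each $F_j$ in the unit disc. So each $F_j$ has at most $2h/\delta$ zeros in $|w|\le1-\delta/2$. There are at most $N$ functions $F_j$. Hence some circle $\mathcal C$ about the origin, with radius in $[1-2\delta,1-\delta]$, stays at distance at least $\delta^2/(10Nh)$ from all these zeros.

For $w\in\mathcal C$, the Poisson–Jensen formula gives
$$\log|F_j(w)|\ge-\frac{2h}\delta-\sum_i\frac12\log\left(1+\frac{(1-|w|^2)(1-|w_i|^2)}{|w-w_i|^2}\right).$$
The first term arises because the Poisson kernel is at most $2/\delta$ and the boundary mean of $\log^-|F_j|$ is at most $h$. A zero with $|w_i|\le1-\delta/2$ contributes at most $C\ell$ to the sum. Any other zero contributes at most $C\delta^{-2}(1-|w_i|)$. Thus $\log|F_j|\ge-C\ell^{3K+2}$ on $\mathcal C$, and Cramer's rule gives
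$$\max_j\|(I-T_j(w))^{-1}\|\le\exp(C\ell^{3K+2}),\qquad w\in\mathcal C. \tag{15}$$

*The coupling between blocks is smaller.* We use the usual polynomial approximation argument for inverses of banded matrices [20]. For $w\in\mathcal C$, put $U=w^{-1}-M_0$. Its condition number is at most $2\ell^{2K}$, and
$$U^{-1}=\sum_{k\ge0}\left(I-\frac{U^*U}{\|U\|^2}\right)^k\frac{U^*}{\|U\|^2}.$$
The $k$th term couples nodes at distance at most $2k+1$, and its norm is at most $\ell^K(1-\ell^{-4K}/4)^k$. Distinct sets $E_j$ are at distance at least $\ell^{7K+3}$. Therefore, on $\mathcal C$,
$$\Big\|T-\bigoplus_jT_j\Big\|\le CN\ell^{6K}\exp(-c\ell^{3K+3}).$$

By (15), for large $N$, the straight-line homotopy from $I-\bigoplus_jT_j$ to $I-T$ is invertible on $\mathcal C$. The argument principle shows that $\det(I-T)$ and $\prod_jF_j$ have equally many zeros inside $\mathcal C$, hence at least one. By (14), $M_0+Z$ has an eigenvalue of modulus greater than one. $\blacksquare$
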